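\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}

\title{\bf From Three Inequalities to Five Phases: A Short Analysis of
Gradient Descent in Quadratic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Balasubramanian, Ghosal and Agrawalla reduced gradient descent on several
quadratic regression models to a cubic map, and divided its dynamics into
monotonic, catapult, periodic, chaotic and divergent phases. We give a short,
elementary proof of this classification. A Lyapunov function gives convergence,
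one logarithmic derivative gives a sharp threshold for chaos, and one concavity
estimate gives both almost sure periodicity and almost sure divergence. The only
result we quote from dynamical systems is that period three implies chaos. One
clause of the original theorem, that catapults recur forever almost surely, is
false except at the right endpoint of the catapult phase. We prove it at that
endpoint and prove a corrected statement on the whole phase.
\end{abstract}

\section{Introduction}

Gradient descent, $w^{(t+1)}=w^{(t)}-\eta\nabla\ell(w^{(t)})$, is often run with
a step-size $\eta$ too large for the loss $\ell$ to decrease at every step. The
loss may then spike and recover, oscillate, or blow up. Quadratic regression is
one of the few settings in which all of these behaviors can be analyzed exactly.
\citet{chen} showed that, for orthogonal data, each rescaled residual evolves
under the map
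\[
f_a(z)=z\bigl((z+a)(z-2)+1\bigr),
\]
where $a$ is proportional to $\eta$. Their main result (their Theorem~2.1)
describes five phases, separated by the values $2\sqrt2-2$, $1$, $a_*$ and $2$.

For $a\le1$, their proof factors a sextic, estimates a quartic in three ranges,
and follows orbits through five subintervals. For $a>1$, it relies on theorems
of \citet{li}, \citet{singer} and \citet{nusse}, the last of which supplies the
statements about almost every orbit. The aim of this paper is to show that much
less is needed.

\begin{tcolorbox}[colback=blue!2,colframe=gray!10]
\textbf{Contribution 1.} We derive the classification (Theorem~\ref{thm:main})
from three inequalities.
\begin{itemize}[noitemsep,leftmargin=0.15in]
\item For all $a\le1$, the quantity $|z|/(2-z)$ decreases along orbits; see
\eqref{eq:lyap}. This replaces the sextic, the quartic and the five
subintervals.
\item At the middle point of a $3$-cycle, in a suitable coordinate, the third
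iterate decreases with the parameter; see \eqref{eq:deriv}. So period three
never disappears once it has appeared.
\item Away from the critical orbits, the values of the density of the $t$-th
iterate are comparable, uniformly in $t$; see \eqref{eq:harnack}. This takes two
differentiations to prove, and it replaces the theorems of both Singer and
Nusse.
\end{itemize}
\end{tcolorbox}

Three points in the original argument also need repair. (All comparisons are
with the arXiv version of October 2023.) First, $a_*$ is defined there as the
infimum of the parameters beyond which every map is chaotic. This does not show
that $a_*>1$, or that there is no chaos below $a_*$. Second, Nusse's theorem, as
quoted there, requires every critical orbit to tend to a stable cycle or to an
absorbing boundary point. But the critical point $1$ is mapped to the repelling
fixed point $-a$. Third, the assertion that almost every orbit has infinitely
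many catapults is false for $a<1$.

\begin{tcolorbox}[colback=blue!2,colframe=gray!10]
\textbf{Contribution 2.} Our proof closes the first two gaps and corrects the
catapult clause. Every other assertion of the theorem is proved in full. We also
show that the value of $a_*$ conjectured by \citet{chen} is too large.
\end{tcolorbox}

\subsection{Related works}

\textbf{Specific models.} The theorem, and the reduction recalled in
Section~\ref{sec:models}, are due to \citet{chen}. We know of no other proof of
the whole theorem. We keep their short arguments for the value $2\sqrt2-2$, for
the period-$2$ point and for discarding preimages of fixed points, as well as
their use of the orbit $1\mapsto-a$ to obtain period three for large $a$.
\citet{bruna} study $2$-cycles for the quartic loss.
\citet[Section~2]{hofmann} revisits the cubic map in a coordinate proportional
to $z+a$, which we also use. He computes the $2$-cycle and its range of
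stability, invokes Singer's theorem, and refers to \citet{chen} for the global
classification. \citet{liang} prove convergence and chaos results for scalar and
matrix factorization.

\textbf{General results.} Catapults were described by \citet{lewkowycz}, and the
edge of stability by \citet{cohen}. \citet{kong} established Li--Yorke chaos for
gradient descent on multiscale objectives.

\textbf{Dynamical systems.} The map $f_a$ is a quotient of the odd cubic map
studied by \citet{rogers}. The ideas in Lemma~\ref{lem:wander} are classical.
The concavity is a form of the negative Schwarzian condition
\citep{singer,misiurewicz}, and the resulting bound on densities is the real
Koebe principle as used by \citet{martens}. Combining such a bound with a
wandering set and the Borel--Cantelli lemma is known in complex dynamics; see
\citet[Lemma~8]{bruin}, who follow Avila and Lyubich. What we add is that this
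one lemma, proved directly, gives everything needed here about stable cycles and
escape. We have not seen the Lyapunov function or the period-three computation
elsewhere. Far stronger monotonicity theorems are known for various families
\citep{milnor,levin}, but they rest on complex analysis and we do not use them.

\section{Analyzing the cubic map}\label{sec:cubic}

\textbf{Notations and definitions.} We write $f^n$ for the $n$-th iterate of
$f$. Periods are least periods, a $k$-cycle is an orbit of period $k$, and a
decreasing sequence need not be strictly decreasing. A fixed point $y$ is
\emph{repelling} if $|f'(y)|>1$. The orbit $O$ of a period-$k$ point $y$ is
\emph{asymptotically stable} if $f^k$-orbits that start close enough to $y$ stay
in any prescribed neighborhood of $y$ and converge to $y$. This allows
$|(f^k)'(y)|=1$. The \emph{basin} of a cycle $O$ consists of the points $z$ such
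that $|f^t(z)-f^t(y')|\to0$ for some $y'\in O$. Such points are
\emph{asymptotically periodic}.

\textbf{Bifurcation analysis.} For $a>0$, put
\begin{equation}\label{eq:map}
g(z)=(z+a)(z-2)+1,\qquad f(z)=f_a(z)=zg(z),\qquad z_{t+1}=f(z_t).
\end{equation}
Throughout, $z_0$ is uniformly distributed on $(-a,2)$, and $I=[-a,2]$. With
$c=(1-2a)/3$ and $Q(z)=z^2+az+1$, expanding gives
\begin{align}
f(z)-z&=z(z+a)(z-2), & f'(z)&=3(z-1)(z-c),\label{eq:id1}\\
f(z)+a&=(z+a)(z-1)^2, & 2-f(z)&=(2-z)Q(z).\label{eq:id2}
\end{align}

\begin{definition}[Li--Yorke chaos]\label{def:chaos}
A continuous self-map $F$ of a compact interval is \emph{Li--Yorke chaotic} if
it has points of every period, and there is an uncountable set $S$ without
periodic points such that
\[
\liminf_{t}|F^t(x)-F^t(x')|=0<\limsup_{t}|F^t(x)-F^t(x')|,
\qquad \limsup_{t}|F^t(x)-F^t(y)|>0
\]
for all distinct $x,x'\in S$ and all periodic $y$.
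\end{definition}

\begin{definition}\label{def:phases}
A \emph{catapult} is a time $t$ with $|z_{t+1}|>|z_t|$. The phase is
\begin{itemize}[noitemsep,leftmargin=0.15in]
\item \textbf{monotonic} if almost surely $|z_t|$ decreases to $0$;
\item \textbf{catapult} if almost surely $z_t\to0$, but there is no $m$ for
which $(|z_t|)_{t\ge m}$ is almost surely decreasing;
\item \textbf{periodic} if $f$ has a period-$2$ point and is not Li--Yorke
chaotic, and almost surely $|z_t|$ is bounded and has no limit;
\item \textbf{chaotic} if $f$ is Li--Yorke chaotic and almost surely $|z_t|$ is
bounded;
\item \textbf{divergent} if almost surely $|z_t|\to\infty$.
\end{itemize}
\end{definition}

These are the definitions of \citet{chen}, except for the order of quantifiers
in the catapult phase. They ask that almost every orbit have infinitely many
catapults. Part (b) below settles that version as well.

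\begin{theorem}\label{thm:main}
There is $a_*\in(1,2)$ with the following properties.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For $0<a\le2\sqrt2-2$, the phase is monotonic.
\item For $2\sqrt2-2<a\le1$, the phase is catapult. The number of catapults is
almost surely infinite if $a=1$, and almost surely finite if $a<1$.
\item For $1<a<a_*$, the phase is periodic, and $(0,1)$ contains a period-$2$
point.
\item For $a_*<a\le2$, the phase is chaotic.
\item For $a>2$, the phase is divergent.
\end{enumerate}
Moreover, for $1<a\le2$, almost surely $z_t\in(-a,2)$ for all $t$. If in this
range $f$ has an asymptotically stable cycle, then almost surely $z_0$ lies in
its basin, and so is asymptotically periodic.
\end{theorem}

The theorem is the union of the next three lemmas, which are proved in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:small}
Let $0<a\le1$.
\begin{enumerate}[label=(\roman*),noitemsep]
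\item Almost surely $z_t\to0$.
\item If $a\le2\sqrt2-2$, there are no catapults. Otherwise, every $t\ge0$ is a
catapult with positive probability.
\item The number of catapults is almost surely finite if $a<1$, and almost
surely infinite if $a=1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:middle}
There is $a_*\in[3/\sqrt2-1,\,3\sqrt3/2-1]$ such that the following hold for
$1<a\le2$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Almost surely $z_t\in(-a,2)$ for all $t$. There is a period-$2$ point in
$(0,1)$. If $a<2$, then almost surely $|z_t|$ has no limit.
\item If $a>a_*$, then $f$ has a $3$-cycle and is Li--Yorke chaotic on $I$. If
$a<a_*$, then $f$ has no $3$-cycle and is not Li--Yorke chaotic.
\item The basin of an asymptotically stable cycle contains $z_0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:large}
If $a>2$, then almost surely $|z_t|\to\infty$.
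\end{lemma}

The correction in (b) cannot be avoided. If $a<1$, then $|g(0)|=|1-2a|<1$, so an
orbit that starts near $0$ has no catapult at all. Thus even a single catapult
is not almost sure. The original proof uses $g<-1$ immediately to the right of
$0$, which fails for these $a$.

\citet{chen} conjectured that $a_*$ is the least $\hat a\in(1,2)$ for which $c$
has period three. In fact $a_*<\hat a$. At $a=\hat a$, the function $f^3(z)-z$
vanishes at $c$ with derivative $-1$. For slightly smaller $a$ it therefore has
a zero near $c$, and this zero is not fixed by $f$. Now apply
Lemma~\ref{lem:middle}(ii).

\section{Consequences for quadratic regression models}\label{sec:models}

We recall how the map arises in the two examples of \citet{chen}, since this
explains the first identity in \eqref{eq:id2}. Let $X_1,\dots,X_n\in\mathbb R^d$
be orthogonal, and run gradient descent with step-size $\eta$ on
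$\ell=\frac1{2n}\sum_i e_i^2$.

\subsection{Example 1: Phase retrieval}
Let $e_i=\frac\gamma2(X_i^\top w)^2+\beta X_i^\top w-y_i$. Put
$\kappa_i=\eta\|X_i\|^2/n$, $\zeta_i=\kappa_i\gamma e_i$ and
$a_i=\kappa_i(\gamma y_i+\beta^2/2)$. A gradient step multiplies
$\alpha_i=\beta+\gamma X_i^\top w$ by $1-\zeta_i$, and
$\zeta_i+a_i=\kappa_i\alpha_i^2/2$.

\subsection{Example 2: A network with quadratic activation}
Let $e_i=\|U^\top X_i\|^2/(\sqrt m\,d)-y_i$, where $U\in\mathbb R^{d\times m}$.
Put $\kappa_i=2\eta\|X_i\|^2/(\sqrt m\,dn)$, $\zeta_i=\kappa_ie_i$ and
$a_i=\kappa_iy_i$. A gradient step multiplies $U^\top X_i$ by $1-\zeta_i$, and
$\zeta_i+a_i$ is a constant multiple of $\|U^\top X_i\|^2$.

In both examples a step multiplies $\zeta_i+a_i$ by $(1-\zeta_i)^2$, so
$\zeta_i\mapsto f_{a_i}(\zeta_i)$ by \eqref{eq:id2}. The almost sure conclusions
of Theorem~\ref{thm:main} therefore hold for $\zeta_i$ whenever $a_i>0$ and its
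initial value has a density supported in $[-a_i,2]$.

\section{Conclusion}

The five phases follow from one-variable calculus, the first Borel--Cantelli
lemma and the Li--Yorke theorem. The boundary $a_*$ is the parameter at which
period three appears. Almost sure periodicity and almost sure divergence have a
common cause: one wandering point makes a whole gap between the critical orbits
transient. We have not addressed the further question of \citet{chen}, namely
which $a\in(1,2)$ admit a stable cycle.

\appendix
\section{Proofs of the main results}\label{app:proofs}

\subsection{Two technical lemmas}

\begin{lemma}\label{lem:basic}
Let $a>0$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item An orbit that starts outside $I$ stays outside and tends to $\pm\infty$.
If $a\le2$, then $f(I)\subseteq I$.
\item The fixed points are $-a$, $0$ and $2$. Both $-a$ and $2$ are repelling,
and so is $0$ if $a>1$.
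\item Almost surely no $z_t$ is a fixed point, and $\dist(z_t,R)\not\to0$, where
$R$ is the set of repelling fixed points.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:id1}, an orbit outside $I$ moves monotonically away from $I$, and
there is no fixed point to which it could converge. If $a\le2$, then $Q\ge0$,
and \eqref{eq:id2} gives $f(I)\subseteq I$. The derivatives at $-a,0,2$ are
$(1+a)^2$, $1-2a$ and $2a+5$. Only countably many orbits hit a fixed point,
because $f$ is finite-to-one. Finally, $\dist(f(z),R)\ge\dist(z,R)$ for $z$ near
$R$, so $\dist(z_t,R)\to0$ forces the orbit to hit $R$.
\end{proof}

Let $P=\{f^n(c):n\ge1\}$. Call a point \emph{wandering} if it has a neighborhood
$W$ such that $f^n(W)\cap W=\emptyset$ for all large $n$.

\begin{lemma}\label{lem:wander}
Let $a>0$, and let $J\subseteq(-a,2)\setminus P$ be an open interval containing
a wandering point. Then almost surely $(z_t)$ has no limit point in $J$.
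\end{lemma}

\begin{proof}
Fix $n$. Since $f(1)=-a=f(-a)$, all critical values of $f^n$ lie in
$P\cup\{-a\}$, and so outside $J$. Hence the polynomial $f^n$ maps each
component $T$ of $f^{-n}(J)$ diffeomorphically onto $J$. Also $T\subseteq I$, by
Lemma~\ref{lem:basic}(i). For $0\le k\le n$, define $h_k>0$ on $f^k(T)$ by
\[
h_k(f^k(z))=|(f^k)'(z)|^{1/2},\qquad z\in T.
\]

We claim that each $h_k$ is concave. This holds for $h_0=1$. For $k<n$, the
function $\sigma=|f'|^{-1/2}=(3|z-1||z-c|)^{-1/2}$ is log-convex, hence convex,
on $f^k(T)$. On that interval $h_{k+1}\circ f=h_k/\sigma$ and
$f'=\pm\sigma^{-2}$. Differentiating twice gives
\[
h_{k+1}'\circ f=\pm(h_k'\sigma-h_k\sigma'),\qquad
h_{k+1}''\circ f=\sigma^2(h_k''\sigma-h_k\sigma''),
\]
and the claim follows by induction.

Let $A\subset J$ be a compact interval, and put
$\delta=\dist(A,\partial J)/|J|$. Every positive concave function $h$ on $J$
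satisfies $h(x)\ge\delta h(y)$ for $x\in A$ and $y\in J$. The density of $z_n$
on $J$ is $\rho_n=(a+2)^{-1}\sum_T h_n^{-2}$, with one term for each component
$T$. Therefore
\begin{equation}\label{eq:harnack}
\rho_n(x)\le\delta^{-2}\rho_n(y)\qquad(x\in A,\ y\in J,\ n\ge0).
\end{equation}
Choose a nonempty open interval $W\subseteq J$ and an integer $N$ such that
$f^n(W)\cap W=\emptyset$ for $n\ge N$. No orbit visits $W$ more than $N$ times.
Integrating \eqref{eq:harnack} over $A\times W$ and summing, we get
\[
\sum_n\Prob(z_n\in A)\le\frac{|A|}{\delta^2|W|}\sum_n\Prob(z_n\in W)
\le\frac{|A|N}{\delta^2|W|}<\infty .
\]
By the Borel--Cantelli lemma, almost surely $A$ is visited only finitely often.
To finish, exhaust $J$ by countably many such intervals $A$.
\end{proof}

\subsection{Proofs of the lemmas in Section~\ref{sec:cubic}}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
(i) Here $Q>0$, so $f$ maps $[-a,2)$ into itself by \eqref{eq:id2}. For
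$z\in(-a,2)\setminus\{0\}$,
\[
Q(z)-g(z)=2(z+a)>0,\qquad Q(z)+g(z)=2az^2+2(1-a)(z^2-z+1)>0 .
\]
Put $V(z)=|z|/(2-z)$. For these $z$, \eqref{eq:id2} gives
\begin{equation}\label{eq:lyap}
V(f(z))=\frac{|g(z)|}{Q(z)}\,V(z)<V(z).
\end{equation}
Thus $V(z_t)$ decreases, and in particular the orbit stays away from $2$. Every
limit point $y$ satisfies $V(f(y))=\lim V(z_t)=V(y)$, so $y\in\{-a,0\}$. By
Lemma~\ref{lem:basic}(iii), almost surely $z_t\not\to-a$. Then $0$ is a limit
point, so $V(z_t)\to0$ and $z_t\to0$.

(ii) On $I$, the function $g$ has maximum $1$ and minimum $1-(a+2)^2/4$. So
$|g|\le1$ on $I$ if and only if $a\le2\sqrt2-2$. For larger $a$, the open set
$D=\{z\in(-a,2):|f(z)|>|z|\}$ is nonempty. Since $f^t$ fixes both endpoints of
$I$, the set $f^{-t}(D)\cap(-a,2)$ is also open and nonempty. Hence
$\Prob(z_t\in D)>0$.

(iii) If $a<1$, then $|g|<1$ near $0$, and the claim follows from (i). If $a=1$,
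then $g(z)=-1-z(1-z)$. Almost surely $z_t\to0$ without hitting $0$, so the signs
of $z_t$ eventually alternate. The orbit thus visits $(0,1)$ infinitely often,
and $g<-1$ there.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:middle}]
(i) The first claim follows from Lemma~\ref{lem:basic}(i) and (iii). Since
$(f^2)'(0)=(1-2a)^2>1$, we have $f^2(z)>z$ for small $z>0$, whereas
$f^2(1)=-a<1$. So $f^2$ has a fixed point in $(0,1)$, where $f$ has none.

Suppose that $a<2$ and $|z_t|\to L$. The set of limit points of $(z_t)$ lies in
$\{L,-L\}$, and $f$ maps it onto itself. If it had two elements, $f$ would fix
both or exchange them. Either way $g(L)=g(-L)$, whereas
$g(L)-g(-L)=2(a-2)L\ne0$. So $z_t$ converges to a fixed point. This has
probability zero by Lemma~\ref{lem:basic}(ii) and (iii).

\medskip
(ii) By \eqref{eq:id2}, the coordinate $v=(z+a)/(1+a)$ turns $f$ into
\[
G(v)=b\,\phi(v),\qquad \phi(v)=v(1-v)^2,\qquad b=(1+a)^2\in(4,9].
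\]
The function $\phi$ increases strictly on $[0,\frac13]$ to the value
$\frac4{27}$, and decreases strictly on $[\frac13,1]$. The middle fixed point
$\bar v=a/(1+a)$ exceeds $\frac12$ and increases with $b$. Since $G^3(v)>v$ for
small $v>0$, and $G$ has no fixed point in $(0,\bar v)$, the intermediate value
theorem gives
\begin{equation}\label{eq:test}
G^3(q)\le q\ \text{ for some } q\in(0,\bar v)
\quad\Longrightarrow\quad G\text{ has a $3$-cycle}.
\end{equation}
If $b\ge\frac{27}4$, some $q\in(0,\frac13]$ has $G(q)=1$. Then $G^3(q)=0$, and
there is a $3$-cycle.

Now suppose that $G$ has a $3$-cycle $p<q<s$ for some $b<\frac{27}4$. We show
that it has one for every larger $b$. All cycles of $f$ lie in $I$. Since
$G(p)>p$ and $G(s)<s$, \eqref{eq:id1} gives $0<p<\bar v<s$. Also $s<1$, because
$G$ maps $(0,1)$ into itself. The shape of $\phi$ gives
$G(q)>\min\{G(p),G(s)\}\ge p$, so the cycle is $p\mapsto q\mapsto s\mapsto p$.
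Hence $q<\bar v$, and $p<\frac13$ because $G(p)<G(q)$. Using $b=s/\phi(q)$,
$s>\frac12$ and $b>4$, we obtain in turn
\begin{align*}
\phi(p)&=\frac qb=\frac{q^2(1-q)^2}{s}<\frac18<\phi\Bigl(\frac15\Bigr),
&&\text{so } p<\frac15,\\
\phi(s)&=\frac pb<\frac1{20}<\phi\Bigl(\frac23\Bigr),
&&\text{so } s>\frac23.
\end{align*}
Keep $q$ fixed and let $b$ increase towards $\frac{27}4$, regarding
$s=b\phi(q)$ and $p=G(s)=s^2(1-s)^2/\phi(q)$ as functions of $b$. Then $s$
increases and stays below $1$, so $p$ decreases and stays positive. Both bounds
therefore persist. Since $G^3(q)=b\phi(p)$,
\begin{equation}\label{eq:deriv}
\frac{d\log G^3(q)}{d\log b}
=1-\frac{1-3p}{1-p}\cdot\frac{4s-2}{1-s}<1-\frac12\cdot2=0 .
\end{equation}
So $G^3(q)\le q$ continues to hold, and \eqref{eq:test} applies.

The parameters $b\in(4,9]$ that admit a $3$-cycle thus form an interval
containing $[\frac{27}4,9]$. Its left endpoint $b_*$ is at least $\frac92$,
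because $\frac23<s\le\frac{4b}{27}$ above. Put $a_*=\sqrt{b_*}-1$. By
Definition~\ref{def:chaos} and Theorem~\ref{thm:liyorke}, $f$ is Li--Yorke
chaotic exactly when it has a $3$-cycle.

\medskip
(iii) Let $O$ be the cycle and $B$ its basin. Then $B$ is open,
$f^{-1}(B)=B$, and $O\subset B\subseteq(-a,2)$ by Lemma~\ref{lem:basic}.

Every $x\in B\setminus O$ is wandering. Indeed, put
$\epsilon=\frac12\dist(x,O)$. By stability, a point of $O$ has an open
neighborhood whose forward images all lie within $\epsilon$ of $O$. Some iterate
maps $x$ into this neighborhood, and so does the same for a small interval
$W\subseteq(x-\epsilon,x+\epsilon)$ about $x$. All later images of $W$ miss $W$.

Next, $c\in B$. Otherwise $P\cap B=\emptyset$, and Lemma~\ref{lem:wander}
applies to an open interval $J\subseteq B$ about a point of $O$. This is absurd,
since every orbit that starts in $J$ accumulates at that point.

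Consequently $K=P\cup O$ is a compact subset of $B$. Each of the countably many
components of $(-a,2)\setminus K$ has an endpoint in $K$, and therefore meets
$B\setminus O$. By Lemma~\ref{lem:wander}, almost surely all limit points of
$(z_t)$ lie in $K\cup\{-a,2\}$. By Lemma~\ref{lem:basic}(iii), almost surely one
of them lies in $K$. The orbit then enters the open set $B$, so $z_0\in B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Here $c\in(-a,2)$ and $Q(c)=(2-a)(2a+5)/9<0$, so $f(c)>2$ by \eqref{eq:id2}. By
Lemma~\ref{lem:basic}(i), $P$ misses $I$ and $c$ is wandering. Apply
Lemma~\ref{lem:wander} with $J=(-a,2)$. Almost surely, either the orbit leaves
$I$ or $\dist(z_t,\{-a,2\})\to0$. The second alternative has probability zero by
Lemma~\ref{lem:basic}(iii), and the first gives $|z_t|\to\infty$.
\end{proof}

\section{Auxiliary result}

\begin{theorem}[{\citealp[Theorem~1]{li}}]\label{thm:liyorke}
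A continuous self-map of a compact interval that has a point of period three is
Li--Yorke chaotic in the sense of Definition~\ref{def:chaos}.
\end{theorem}

\end{document}
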